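\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The spherical $2+p$ spin glass model with $p\ge4$: a short proof of
the static phase diagram in zero field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the static phase diagram found by Crisanti
and Leuzzi for the spherical $2+p$ spin glass. It holds for every integer
$p\ge4$, in zero field, at positive temperature and with both interactions
present. We find the unique minimizer of the Crisanti-Sommers functional at
each point, and obtain the paramagnetic, 1RSB, 1-FRSB and FRSB phases with
their transition lines. Optimality follows because a curve with one
inflection point meets a straight line at most three times. The ordering of
the phases follows from uniqueness of the minimizer. The same argument shows
that the marginal solutions have positive replica complexity.
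\end{abstract}

\maketitle

Spherical models are among the few disordered systems in which replica
symmetry breaking can be described in closed form. The pure $p$-spin model
has a One Replica Symmetry Breaking (1RSB) phase \cite{CS}, and Nieuwenhuizen
observed that a mixture of interactions can produce Full Replica Symmetry
Breaking (FRSB) \cite{N}. Crisanti and Leuzzi \cite{CL04} found that the
$2+p$ model with $p\ge4$ has both, separated by a mixed phase (1-FRSB), in
addition to the paramagnet (PM). They solved the stationarity equations for
each ansatz and examined local stability. In Ref.~\onlinecite{CL06} they gave
the formulas for general $p$ and a convexity argument excluding other types
of solution.

On the rigorous side, Talagrand \cite{T} characterized the optimal order
parameter, and Auffinger and Chen \cite{AC} gave FRSB examples among the
$2+p$ models. Jagannath and Tobasco used convex duality to confine the
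solution of any spherical model to a finite-dimensional family \cite{JT18},
and characterized the 1RSB phase of the $2+p$ model at zero temperature
\cite{JT17}. The closest rigorous work is that of Auffinger and Zhou
\cite{AZ}, who found all the phases at zero temperature by a series of
polynomial computations and zero counts. We know of no earlier rigorous
determination of all the transition lines at positive temperature.

In this Letter we prove the whole static diagram using one-variable calculus.
The optimality test is the easy half of Proposition 2.1 of
Ref.~\onlinecite{T}, and is reproved below. The comparison of $\chi$ with
$(g'')^{-1/2}$ comes from Refs.~\onlinecite{CS,CL06,T,JT18}, and the
variables $y$, $t$ and the $m$-lines from Refs.~\onlinecite{CS,CL04,CL06}.
The simplification has two parts. A single sign pattern shows that a solution
of the equations is both an admissible order parameter and the global
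optimum. Uniqueness of the optimum then orders the $m$-lines, which we never
have to differentiate. No existence, regularity or duality theorem is needed.

{\it The Model}.
The spins obey $\sum_{i=1}^N\sigma_i^2=N$, and the Hamiltonian is a centered
Gaussian field with
$\beta^2\overline{{\cal H}(\sigma){\cal H}(\sigma')}
=Ng(\sigma\cdot\sigma'/N)$, where
\begin{equation}
g(q)=\frac{\mu_2}{2}q^2+\frac{\mu_p}{p}q^p .
\end{equation}
Throughout, $p\ge4$ is an integer and $\mu_2,\mu_p>0$. The order parameter is
the distribution function $x(q)$ of a probability measure $dx$ with compact
support in $[0,1)$, or its inverse $q(x)$. We work with
$\chi(q)=\int_q^1x(q')\,dq'$. A function $\chi$ arises in this way, and is
called {\it admissible}, when it is continuous, concave, non-increasing and
equal to $1-q$ near $q=1$. Up to a constant the free energy is given by
$-2\beta f=\inf P$, with \cite{CS}
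\begin{equation}
\label{eq:P}
P[\chi]=\int_0^1\left[g''\chi+\frac1\chi-\frac1{1-q}\right]dq .
\end{equation}
This is the functional of Ref.~\onlinecite{CL04} after an integration by
parts, and it is our starting point. (For the normalized measure on the
sphere, $N^{-1}\overline{\ln Z}\to\frac12\inf P$ is a theorem
\cite{T,Chen}. We use it only to interpret the result.)

Put $\phi=(g'')^{-1/2}$. For $q>0$, $\phi''$ has the sign of
$3(g''')^2-2g''g''''$, that is, of
\begin{equation}
\label{eq:infl}
p(p-1)\mu_p\,q^{p-2}-2(p-3)\mu_2 .
\end{equation}
Hence $\phi$ is strictly concave up to a point $q_c>0$ and strictly convex
after it. All four phases are described by
\begin{equation}
\label{eq:trial}
\chi(q)=\begin{cases}
\phi(q), & 0\le q<q_0,\\
\ell(q), & q_0\le q<q_1,\\
1-q, & q_1\le q\le1,
\end{cases}
\end{equation}
where $\ell(q)=1-q_1+m(q_1-q)$. When $0<q_0<q_1$ and $m<1$, the function
$q(x)$ rises continuously from $0$ to $q_0$, which it reaches at
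$x_c=-\phi'(q_0)$, and jumps to $q_1$ at $x=m$.

Below we construct numbers $0<y_0<y_1<1$ and explicit continuous functions
$t,A,B,\kappa$ of $y\in[y_0,1]$, all depending only on $p$. For
$y_0<y\le1$ and $0<m\le1$ they define the $m$-lines
\begin{equation}
\label{eq:mline}
\mu_2=A\,\frac{(\kappa+my)^2}{m^2},\qquad
\mu_p=\frac{B\,(\kappa+my)^p}{(p-1)\kappa^{p-2}m^2},
\end{equation}
and the overlaps
\begin{equation}
\label{eq:q}
q_1=\frac{\kappa}{\kappa+my},\qquad q_0=tq_1 .
\end{equation}

{\bf Theorem.} Let $p\ge4$ be an integer and $\mu_2,\mu_p>0$.

(i) The lines $m=1$ and $y=1$ of (\ref{eq:mline}) join at
$\mu_2^*=p^3/[27(p-2)]$. Together they form the graph of a continuous
function $\mu_p=\mu^-(\mu_2)$, $\mu_2>0$. The line $y=y_1$ is the graph of
\begin{equation}
\label{eq:plus}
\mu^+(\mu_2)=\frac{(1-y_1)\,\mu_2}{y_1\,(1-y_1/\sqrt{\mu_2})^{p-2}},
\qquad \mu_2\ge1 ,
\end{equation}
and $\mu^+\ge\mu^-$, with equality only at $\mu_2=1$.

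(ii) $P$ has a unique minimizer. It has the form (\ref{eq:trial}), with
\begin{center}
\begin{tabular}{lll}
PM & $0=q_0=q_1$\ \ & if $\mu_2\le1$, $\mu_p\le\mu^-$;\\
FRSB & $0<q_0=q_1$ & if $\mu_2>1$, $\mu_p\le\mu^-$;\\
1-FRSB\ \ & $0<q_0<q_1$ & if $\mu_2>1$, $\mu^-<\mu_p<\mu^+$;\\
1RSB & $0=q_0<q_1$ & otherwise.
\end{tabular}
\end{center}
In the FRSB phase $q_0$ is the smallest positive root of $\phi(q)=1-q$. In
the last two phases (\ref{eq:mline}) has a unique solution $(y,m)$, it has
$m<1$, and the overlaps are given by (\ref{eq:q}).

{\it The Optimality Test}.
Given $\chi$, define $F$ on $[0,1)$ by
\begin{equation}
F''=\chi^{-2}-\phi^{-2},\qquad F(0)=F'(0)=0 .
\end{equation}
For any two admissible functions $\chi$ and $\tilde\chi$,
\begin{equation}
\label{eq:id}
P[\tilde\chi]-P[\chi]
=\int_0^1\frac{(\tilde\chi-\chi)^2}{\chi^2\tilde\chi}\,dq
+\int F\,(d\tilde x-dx).
\end{equation}
Indeed, the left side minus the first integral is
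$-\int F''(\tilde\chi-\chi)\,dq$. Two integrations by parts turn this into
the last term, with no boundary terms because $\tilde\chi=\chi$ near $1$.
Therefore {\it if $\chi$ is admissible, $F\ge0$, and $F=0$ on the support of
$dx$, then $\chi$ is the unique minimizer}.

{\bf Lemma 1.} Let $0\le q_0<q_1<1$ and $0<m\le1$. Suppose that
\begin{gather}
\label{eq:a}
\ell(q_0)\le\phi(q_0),\quad\text{with equality if }q_0>0,\\
\label{eq:b}
\int_{q_0}^{q_1}(\ell^{-2}-\phi^{-2})\,(q_1-q)^k\,dq=0,\quad k=0,1 .
\end{gather}
Then $q_0<q_c$, the function (\ref{eq:trial}) is admissible, and
\begin{equation}
\label{eq:zero}
F\ge0,\qquad \{F=0\}=[0,q_0]\cup\{q_1\}.
\end{equation}
In particular (\ref{eq:trial}) is the unique minimizer.

{\it Proof}. We have $F=F'=0$ on $[0,q_0]$ and, by (\ref{eq:b}), at $q_1$.
By Rolle's theorem $F'$ has a zero in $(q_0,q_1)$, and so $F''$ has two zeros
$r_1<r_2$ there. On $[q_0,q_1]$ the sign of $F''$ is that of
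$\Delta=\phi-\ell$.

The derivative $\Delta'$ strictly decreases up to $q_c$ and strictly
increases afterwards. Since $\Delta$ has two zeros, it therefore falls on one
interval around $q_c$ and rises elsewhere on $[0,\infty)$. Now
$\Delta(q_0)\ge0=\Delta(r_1)=\Delta(r_2)$. Thus $r_1$ is not on the first
rising piece, and $r_1,r_2$ are not on the same piece. So $r_1$ is on the
falling piece, $r_2$ is on the last one, and $\Delta$ has the signs
\begin{equation}
\label{eq:signs}
+,\ -,\ +\quad\text{on}\quad(q_0,r_1),\ (r_1,r_2),\ (r_2,\infty).
\end{equation}

If $q_0=0$, admissibility is clear. If $q_0>0$, then
$\Delta(q_0)=\Delta(r_1)$ puts $q_0$ inside the first rising piece. This
gives $q_0<q_c$ and $-\phi'(q_0)<m$, so (\ref{eq:trial}) is concave, and
hence admissible.

By (\ref{eq:signs}), on $[q_0,q_1]$ the function $F'$ rises from zero, falls,
and rises back to zero. It is thus first positive and then negative. As $F$
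vanishes at both ends, $F>0$ in between. For $q\ge q_1$ we have
$1-q\le\ell<\phi$, so $F''>0$, and $F>0$ beyond $q_1$. \hfill$\square$

To solve (\ref{eq:a}) and (\ref{eq:b}), take $0\le t<1$, $0<y<1$ and $A,B>0$,
and put
\begin{equation}
w=1-y,\qquad \kappa=\frac{1-y}{1-t}.
\end{equation}
For any $m\in(0,1]$ define the couplings and overlaps by (\ref{eq:mline}) and
(\ref{eq:q}). Write $q=q_1s$ and $s=t+(1-t)u$. Then
$\ell(q_0)=m/(\kappa+my)$ and
\begin{equation}
\label{eq:scale}
\frac{\ell(q)}{\ell(q_0)}=1-wu,\quad
\frac{\phi(q)}{\ell(q_0)}=\psi(s)\equiv\frac1{\sqrt{A+Bs^{p-2}}} .
\end{equation}
In particular $y=\ell(q_1)/\ell(q_0)$. The hypotheses of Lemma 1 no longer
contain $m$, and are linear in $A$ and $B$:
\begin{gather}
\label{eq:ra}
A+Bt^{p-2}\le1,\quad\text{with equality if }t>0,\\
\label{eq:rb}
\int_0^1\left[\frac1{(1-wu)^2}-A-Bs^{p-2}\right](1-u)^k\,du=0
\end{gather}
for $k=0,1$. The first term of (\ref{eq:rb}) integrates to $1/y$ for $k=0$
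and to $z/(2y)$ for $k=1$, where
\begin{equation}
\label{eq:z}
z(y)=-2y\,\frac{1-y+\ln y}{(1-y)^2}
=1-\sum_{j\ge1}\frac{2w^j}{(j+1)(j+2)}
\end{equation}
is the function of Ref.~\onlinecite{CS}. We also need
\begin{equation}
R(y)=\frac{z-y}{1-y}=1-\frac{1-z}{w}.
\end{equation}
The series shows that, as $y$ goes from $0$ to $1$, $z$ increases strictly
from $0$ to $1$ and $R$ from $0$ to $2/3$. Since $2/p<2/3$, the equations
\begin{equation}
z(y_0)=2/p,\qquad R(y_1)=2/p
\end{equation}
have unique roots in $(0,1)$, and $y_0<y_1$ because $R<z$.

{\it The One Replica Symmetry Breaking phase} (1RSB).
For $t=0$ the unique solution of (\ref{eq:rb}) is
\begin{equation}
\label{eq:1rsb}
A=\frac{pz-2}{(p-2)y},\qquad B=\frac{p(p-1)(1-z)}{(p-2)y}.
\end{equation}
Here $B>0$, and $0<A\le1$ exactly when $y_0<y\le y_1$. We take $t=0$ and
(\ref{eq:1rsb}) as the definition of our functions on $[y_0,y_1]$. Note that
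$A(y_0)=0$ and $A(y_1)=1$.

{\it The One-Full Replica Symmetry Breaking phase} (1-FRSB).
Put $W(u)=s^{p-2}-t^{p-2}$. Equality in (\ref{eq:ra}) and the case $k=0$ of
(\ref{eq:rb}) give
\begin{equation}
\label{eq:1frsb}
A=1-Bt^{p-2},\qquad B=\frac{1-y}{y\int_0^1W\,du}>0 .
\end{equation}
The case $k=1$ then reads
\begin{equation}
\label{eq:t}
R(y)=S(t)\equiv\frac{2\int_0^1(1-u)W\,du}{\int_0^1W\,du}.
\end{equation}
Expanding $W$ in powers of $u$ shows that $S$ is the average of $2/(j+2)$
over $j=1,\dots,p-2$, with weights proportional to
$\binom{p-2}{j}v^j/(j+1)$, where $v=(1-t)/t$. Then $v\,dS/dv$ is the
covariance of $j$ and $2/(j+2)$, which is negative. So $S$ increases strictly
from $2/p$ at $t=0$ to $2/3$ as $t\to1$. Equation (\ref{eq:t}) thus defines
a continuous increasing function $t(y)$, with $t(y_1)=0$ and $t(1)=1$.
Together with (\ref{eq:1frsb}) this defines our functions on $[y_1,1)$. At
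$y_1$ they agree with (\ref{eq:1rsb}), since both solve (\ref{eq:rb}) with
$t=0$.

We still need the sign of $A$ and the limit $y\to1$. Let $y_1<y<1$. The
bracket in (\ref{eq:rb}) vanishes at $u=0$ and, by the same use of Rolle's
theorem as before, at two interior points. So on $[t,1]$, where
$A+Bs^{p-2}\ge1$, the curve $\psi$ meets the line $1-\kappa(s-t)$ three
times. Hence $\psi'(s_1)=-\kappa$ and $\psi''(s_2)=0$ for some
$s_1,s_2\in(t,1)$. As in (\ref{eq:infl}), the second equation says
\begin{equation}
2(p-3)A=pB\,s_2^{p-2},
\end{equation}
so $A>0$. As $y\to1$ the points $t,s_1,s_2$ tend to $1$. These two equations
and $A+Bt^{p-2}=1$ then give the limits
\begin{equation}
\label{eq:end}
A=\frac{p}{3(p-2)},\quad B=\frac{2(p-3)}{3(p-2)},\quad\kappa=\frac{p-3}{3},
\end{equation}
which we take as the values at $y=1$.

At $y=1$ we have $\psi(1)=1$, $\psi'(1)=-\kappa$ and $\psi''(1)=0$. By
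(\ref{eq:scale}), $q_0=q_1=q_c$ and $\ell$ is the tangent to $\phi$ at $q_c$.
So (\ref{eq:trial}) is admissible, $\phi>\ell\ge1-q$ beyond $q_c$, and
(\ref{eq:zero}) holds here too.

We have now found the minimizer at every point (\ref{eq:mline}). It follows
that {\it the map $(y,m)\mapsto(\mu_2,\mu_p)$ is injective}. Indeed the
couplings determine the minimizer $\chi$, and hence $F$. The zero set
(\ref{eq:zero}) gives $q_0$ and $q_1$. Then $y=\chi(q_1)/\chi(q_0)$, and $m$
follows from (\ref{eq:q}).

{\it The Paramagnetic and Full Replica Symmetry Breaking phases} (PM, FRSB).
Call a point (\ref{eq:mline}) an {\it edge point} if $m=1$ or $y=1$. At such
a point $\chi=1-q$ on all of $[q_0,1]$. If $q_0=0$ the point is PM, and
(\ref{eq:a}) gives $\mu_2\le1$. If $q_0>0$ it is FRSB. In that case $x<1$ on
$[0,q_0)$, so $\phi<1-q$ there, and in particular $\mu_2>1$.

{\bf Lemma 2.} Start from an edge point and lower $\mu_p$ at fixed $\mu_2$.
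The phase stays PM or FRSB, respectively, and the zero set of $F$ at the new
point is an interval $[0,\hat q_0]$.

{\it Proof}. Mark the new quantities with a hat. We have $\hat\phi>\phi$ for
$q>0$, and $\hat q_c>q_c\ge q_0$. If $q_0=0$, put $\hat q_0=0$. If $q_0>0$,
the function $\hat\phi-(1-q)$ is concave on $[0,q_0]$, negative at $0$ and
positive at $q_0$. It thus has a single zero $\hat q_0$ there, with positive
slope. In both cases the function $\hat\chi$ equal to $\hat\phi$ below
$\hat q_0$ and to $1-q$ from $\hat q_0$ on is admissible, and $\hat F=F=0$ on
$[0,\hat q_0]$. Beyond $\hat q_0$,
\begin{equation}
\hat F''=(1-q)^{-2}-\hat\phi^{-2}>F'' .
\end{equation}
Up to $q_0$ this holds because $F''=0$ and $\hat\phi>1-q$, and afterwards
because $\hat\phi>\phi$. So $\hat F>F\ge0$ on $(\hat q_0,1)$, and the test
applies. \hfill$\square$

{\it The Transition Lines}.
On the line $m=1$ we have $\mu_2=M(y)\equiv A(\kappa+y)^2$. Suppose that two
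values of $y$ in $(y_0,1)$ gave the same $M$. By injectivity they would give
different $\mu_p$. At the smaller one the zero set of $F$ would be connected
by Lemma 2, and disconnected by (\ref{eq:zero}). So the continuous function
$M$ is strictly monotone. It increases from $M(y_0)=0$ through $M(y_1)=1$ to
$M(1)=\mu_2^*$. On the line $y=1$, $\mu_2=A(1+\kappa/m)^2$ increases from
$\mu_2^*$ to infinity as $m$ decreases from $1$ to $0$. The edge points
therefore form the graph of a continuous function $\mu^-$, and Lemma 2
settles the region $\mu_p\le\mu^-$.

Now fix $\mu_2$, and let $\bar y$ be the value of $y$ at its edge point. For
$y_0<y<\bar y$ we have $M(y)<\mu_2$, so the first of equations
(\ref{eq:mline}) has the solution
\begin{equation}
\label{eq:m}
m=\frac{\kappa}{\sqrt{\mu_2/A}-y}\in(0,1).
\end{equation}
The resulting $\mu_p$ is a continuous injective function of $y$. It tends to
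$\mu^-$ as $y\to\bar y$. It tends to infinity as $y\to y_0$, where $A$ and
$m$ vanish while $B$ and $\kappa$ do not. So it is strictly decreasing and
covers $(\mu^-,\infty)$. The phase is 1RSB for $y\le y_1$ and 1-FRSB for
$y>y_1$, and $\bar y>y_1$ exactly when $\mu_2>1$. At $y=y_1$ we have $A=1$,
$B=(p-1)(1-y_1)/y_1$ and $q_1=1-y_1/\sqrt{\mu_2}$, which gives
(\ref{eq:plus}). This proves the Theorem. \hfill$\square$

The nature of the transitions can now be read off. Let $\mu_p$ decrease at
fixed $\mu_2$. At $\mu^+$ the continuous part of $q(x)$ grows from $q_0=0$.
At $\mu^-$ with $\mu_2<\mu_2^*$, the jump $q_1-q_0$ stays finite and its
weight $1-m$ vanishes, so the transition is discontinuous. For
$\mu_2\ge\mu_2^*$ the jump closes continuously, at
$q_1=(p-3)/(p-3+3m)$. The replicon eigenvalue
$F''(q_1)=(1-q_1)^{-2}-g''(q_1)$ is positive in the 1RSB and 1-FRSB phases,
by (\ref{eq:signs}), and zero in the FRSB phase. The PM-FRSB transition is
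continuous: for $\mu_p<\mu^-(1)$ and $\tau=\mu_2-1\to0^+$, the equation
$(1-q_0)^2g''(q_0)=1$ gives $q_0=\tau/2+O(\tau^2)$.

None of the transitions has latent heat. Let $\chi,\tilde\chi$ be the
minimizers for $g,\tilde g$. Adding (\ref{eq:id}) for the two models, and
using $\chi,\tilde\chi\le1$, gives
$2\|\tilde\chi-\chi\|_2\le\|\tilde g''-g''\|_2$. The change in $\min P$ lies
between $\int(\tilde g''-g'')\tilde\chi$ and $\int(\tilde g''-g'')\chi$. So
$\min P$ is continuously differentiable in $(\mu_2,\mu_p)$.

{\it The Case $p=4$}.
Here $\int W\,du=(1-t)(1+2t)/3$ and $S=(1+3t)/(2+4t)$. Thus
$t=(1+y-2z)/(4z-3-y)$ in the 1-FRSB phase. With $D=1-y+my(1-t)$, its
$m$-lines are
\begin{align}
\mu_4&=\frac{D^4}{m^2y(1-y)(1-t)^3(1+2t)},\nonumber\\
\mu_2&=\frac{D^2\,[y(1+t+t^2)-3t^2]}{m^2y(1-t)^3(1+2t)} .
\label{eq:p4}
\end{align}
By (\ref{eq:end}) they end on the continuous transition line
\begin{equation}
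\mu_4=\frac{(1+3m)^4}{81m^2},\qquad \mu_2=\frac{2(1+3m)^2}{27m^2},
\end{equation}
whose end point is $\mu_4=(4/3)^4$, $\mu_2=32/27$, $q_1=1/4$. The continuous
part of the order parameter is
$x=-\phi'=3\mu_4q\,(\mu_2+3\mu_4q^2)^{-3/2}$, with the odd inverse
\begin{equation}
\label{eq:series}
q(x)=\frac{\mu_2^{3/2}}{3\mu_4}x+\frac{\mu_2^{7/2}}{6\mu_4^2}x^3
+\frac{13\mu_2^{11/2}}{72\mu_4^3}x^5+\cdots .
\end{equation}
In particular $x_c=3\mu_4\tau/2+O(\tau^2)$ near the PM phase. These are the
formulas of Ref.~\onlinecite{CL04}, up to misprints \cite{note}.

{\it The Marginal Solutions}.
In Ref.~\onlinecite{CL04} the dynamic lines are obtained by replacing
stationarity in $m$, the case $k=1$ of (\ref{eq:b}), by the marginal
condition $\phi(q_1)=1-q_1$. The complexity is the derivative
$\Sigma=-\frac12m^2\,\partial P/\partial m$ \cite{M,CL04}. We take both
prescriptions as definitions, and do not derive them from the Langevin
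dynamics or from a count of metastable states.

For a marginal solution with $q_0<q_1$, the proof of Lemma 1 applies with
$r_2=q_1$. It gives (\ref{eq:signs}), $q_0<q_c$ and admissibility. But now
$F'$ only rises and falls on $[q_0,q_1]$, so $F>0$ on all of $(q_0,1)$.
Raising $m$ moves weight from $q_1$ to $q_0$, and (\ref{eq:id}) gives
\begin{equation}
\Sigma=\tfrac12m^2F(q_1)>0 .
\end{equation}
If $m=1$ the marginal solution passes the test, with zero set $[0,q_0]$ and
$q_0<q_c$. No point of a static $m$-line has such a zero set, so the dynamic
line $m=1$ lies strictly inside the region $\mu_p<\mu^-$.

In reduced variables the marginal condition is $A+B=y^{-2}$. For $t=0$ it
gives $A=[(p-1)y-1]/[(p-2)y^2]$, which goes from $0$ to $1$ as $y$ goes from
$1/(p-1)$ to $1/(p-2)$. This family continues to $0<t<1$ with
(\ref{eq:1frsb}) and
\begin{equation}
\frac{y}{1+y}=\frac{\int_0^1W\,du}{W(1)} .
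\end{equation}
The right side equals $1/(p-1)$ at $t=0$, is below $1/2$ by strict convexity
of $W$, and tends to $1/2$ as $t\to1$. The curve $\psi$ again meets the line
three times, so again $A>0$ and the limits are (\ref{eq:end}). Static and
dynamic $m$-lines thus end at the same point of the continuous transition
line, where $\Sigma\to0$.

Finally, fix $\mu_2$ and follow this family from $A=0$, with $m$ given by
(\ref{eq:m}), until $m=1$ or $t=1$ is first reached. Then $\mu_p$ moves
continuously from infinity to a value at most $\mu^-$. So every point of the
1RSB and 1-FRSB phases has a marginal solution of positive complexity.

{\it Conclusions}.
We have determined the minimizer of the Crisanti-Sommers functional of the
$2+p$ model in zero field, for all integers $p\ge4$ and all $\mu_2,\mu_p>0$.
The four phases of Crisanti and Leuzzi are global optima, and they fill the
diagram. The 1-FRSB phase has a simple geometric origin: $\chi$ follows the
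concave part of $(g'')^{-1/2}$ and then passes the inflection point along a
chord. The phase ends when the chord starts at the origin, when its slope
reaches $-1$, or when it shrinks to the inflection point. These three events
are its three transition lines.

\end{document}
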